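\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1.} \itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\At}{\cA^{\mathsf{truthful}}}
\newcommand{\ps}{p^{\star}}
\newcommand{\CM}{\mathsf{CM}}
\newcommand{\UCal}{\mathsf{UCal}}
\newcommand{\stepCE}{\mathsf{stepCE}}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\OPT}{\mathsf{OPT}}
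\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Regret of Truthful Forecasting:\\ A Phase Transition at Four Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration measure is \emph{decision-theoretic} if it bounds the regret of every agent who acts on the forecasts, and \emph{truthful} if reporting the true probabilities nearly minimizes it. For binary outcomes, Qiao and Zhao~\cite{QZ25} showed that the two properties conflict in the worst case, and that smoothing the true probabilities removes the conflict. We show that this reconciliation is a low-dimensional phenomenon. Under constant smoothing, a decision-theoretic measure with the optimal $\sqrt T$ completeness rate can be truthful \emph{if and only if there are at most three outcomes}.

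This follows from a tight bound on the regret that truthful forecasts cause. With $K\ge3$ outcomes and true probabilities of density at most $1/c$, the worst-case U-Calibration error of the truthful forecaster is
\[
\widetilde\Theta\Big(\min\Big\{T,\ (T/\sqrt c)^{1-\frac1{K-1}},\ (T/c)^{1-\frac4{3K-2}}\Big\}\Big).
\]
For constant $c$, this is $T^{3/7}$ with three outcomes and $T^{3/5}$ with four. The lower bound then holds for independent uniform samples from a ball, while the upper bound allows adaptive priors. We also show that misreporting by at most $\eps$ reduces the regret to $O((c\eps)^{-K})$, independently of $T$, and that the exponent of $\eps$ is optimal up to an additive $5/2$.
\end{abstract}

\section{Introduction}
A public forecast serves many people whose goals the forecaster does not know. A forecast of sun, clouds, rain or snow is read by farmers, airlines and commuters, each of whom acts as if the stated probabilities were correct. Calibration~\cite{FV98} is the classical justification for this trust. A calibration measure is called \emph{decision-theoretic} if it upper bounds the largest regret among all such agents, a quantity known as the U-Calibration error~\cite{KLST23}.

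A measure that is used to evaluate forecasters also shapes what they report. It should be \emph{truthful}~\cite{HQYZ24}, so that a forecaster who knows the true probabilities has little to gain from announcing anything else.

Qiao and Zhao~\cite{QZ25} asked whether one measure can have both properties. For binary outcomes they proved that the answer is negative in the worst case. Their hard instance is delicate: nature runs a binary search on the past outcomes, to exponential precision. They went on to construct a decision-theoretic measure that is truthful on all product distributions, and truthful up to a factor of $O(\sqrt{\log(1/c)})$ whenever the true probabilities have density at most $1/c$. These results suggest that the conflict is an artifact of worst-case analysis. However, they rest on the fact that binary decisions reduce to thresholds, and most forecasts concern more than two outcomes. We therefore ask:
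\begin{quote}
\emph{How much regret can the true probabilities cause, and when does smoothing make truthfulness compatible with decision-theoretic guarantees?}

\emph{When it does not, how far from the truth must a forecaster move?}
\end{quote}
We answer the first question up to logarithmic factors for every fixed number of outcomes $K\ge3$, and the second up to an additive constant in the exponent. From four outcomes on, the conflict needs neither adaptivity nor precision. It arises when the true probabilities are independent and uniform in a ball.

\subsection{Overview of Results}
Throughout, $K\ge3$ is fixed, $d=K-1$, and
\begin{equation}\label{eq:R}
\theta=1-\frac4{3K-2}=\frac{3(d-1)}{3d+1},\qquad
R(T,c)=\min\big\{T,\ (T/\sqrt c)^{1-1/d},\ (T/c)^{\theta}\big\}.
\end{equation}
The lower bounds assume $c\le c_0$, where $c_0>0$ depends only on $K$.

\paragraph{The regret of the truth.} Our main result determines the regret of truthful forecasts at every level of smoothing.

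\begin{informal}{Theorems \ref{thm:lower} and \ref{thm:upper}, Informally}
On every $c$-smoothed prior, the truthful forecaster has expected U-Calibration error $O(R(T,c)\log^3T)$. On some i.i.d.\ $c$-smoothed prior, its error is $\Omega(R(T,c))$.
\end{informal}

The error is linear for $c\le T^{-2/(K-2)}$, and the third term of $R$ takes over at $c=T^{-2/(3K-4)}$. In the binary case, by contrast, every $c\ge1/\mathrm{poly}(T)$ gives $\widetilde O(\sqrt T)$~\cite{QZ25}. We also obtain tight bounds for the multiclass version of the step calibration error of~\cite{QZ25}.

\paragraph{A phase transition for calibration measures.} A measure is \emph{$f$-complete} if it charges $O(f(T))$ to calibrated forecasts (Definition~\ref{def:complete}). The natural rate is the sampling error $f=\sqrt T$, and the measure of~\cite{QZ25} attains it.

\begin{informal}{Theorem \ref{thm:measure}, Informally}
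For constant $c$, the best truthfulness factor of a sound, $f$-complete, decision-theoretic calibration measure is $\widetilde\Theta(1+T^\theta/f(T))$. For $f=\sqrt T$, it is $1+o(1)$ if $K=3$ and polynomial in $T$ if $K\ge4$.
\end{informal}

\begin{center}
\begin{tabular}{lcccc}
\toprule
Number of outcomes (constant $c$, logarithms omitted)&3&4&5&6\\
\midrule
Regret caused by truthful forecasts&$T^{3/7}$&$T^{3/5}$&$T^{9/13}$&$T^{3/4}$\\
Best truthfulness factor at $f=\sqrt T$&$1+o(1)$&$T^{1/10}$&$T^{5/26}$&$T^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The power of hedging.} Qiao and Zhao gave binary examples in which a forecaster lowers the regret by exaggerating its uncertainty. We show that this works on every smoothed prior.

\begin{informal}{Theorem \ref{thm:hedge} and Proposition \ref{prop:lie}, Informally}
On every $c$-smoothed prior, a forecaster that stays within $\eps$ of the truth achieves expected U-Calibration error $O((c\eps)^{-K})$, for all $T$. For constant $c$ and large $T$, there is a prior on which every such forecaster incurs $\Omega(\eps^{-(K-5/2)})$.
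\end{informal}

Hence, for $K\ge5$, the smallest distortion that guarantees $O(\sqrt T)$ regret is of order between $T^{-1/(2K-5)}$ and $T^{-1/(2K)}$.

As in~\cite{QZ25}, the maximum over agents is taken on the realized sequence, which is what a decision-theoretic measure must dominate. The agent in our lower bounds depends on that sequence and has many actions.

\subsection{Related Work}
The closest work is~\cite{QZ25}, from which we take the smoothed model, the question, and the idea of hedging. Their $\Omega(T^{1/3})$ bound for binary U-Calibration exploits the edge of the support of the prior, and our lower bound is a higher-dimensional relative of it. Truthfulness was formalized in~\cite{HQYZ24}. Exactly truthful measures exist in the batch setting, for binary~\cite{HHW25} and multiclass~\cite{LWHH25} outcomes. In the sequential binary setting, Gokul et al.~\cite{GHHUW26} ruled out exact truthfulness and obtained a factor of $1+o(1)$ by thresholding a base measure and adding a small squared loss. We use their device in Section~\ref{sec:measure}. Apart from~\cite{QZ25}, these works do not require the measure to dominate downstream regret.

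Another line of work designs low-regret forecasts without asking them to be truthful. For multiclass outcomes, \cite{KLST23,LSS24} bound the expected regret of each fixed agent, and \cite{RS24,RVK26} bound swap regret for agents with a limited number of actions. Like the latter, we take a union bound over simple subsets of a fine net. We know of no earlier bound on the U-Calibration error of the truthful forecaster in smoothed settings with $K\ge3$.

Our upper bound controls an offset empirical process, in the sense of~\cite{LRS15}, indexed by gradients of convex functions. Bronshtein's entropy bound~\cite{Bro76} suggests the rate $T^{1-1/d}$ for constant $c$; the dependence on $c$ and the exponent $\theta$ need local estimates. We obtain them from the log-Laplace transform, whose Hessian was used by Klartag~\cite{Kla06} for volume estimates and by Bubeck and Eldan~\cite{BE15} for self-concordance. Counting cells by pairing primal and dual volumes is an idea from polytope approximation~\cite{AFM23}.

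\section{Preliminaries}
\subsection{Sequential Prediction and Calibration}
\paragraph{Notation.} We identify the $K$ outcomes with the vertices of a regular simplex $\Delta\subset\R^d$ with center $0$ and inradius $2$. The vertices have norm $2d$. A distribution over outcomes is identified with its mean $p\in\Delta$. We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. Every $p\in B$ is the midpoint of $0$ and $2p\in\Delta$, so it gives each outcome probability at least $1/(2K)$.

The symbols $\lesssim,\gtrsim,\asymp,O,\Omega$ hide factors depending only on $K$, and a tilde also hides powers of $\log T$. The letters $C$ and $\kappa$ denote large and small positive constants depending only on $K$. We assume $T\ge2$ and set $L=\log T$.

\paragraph{The smoothed setting.} A prior $\cP$ maps each history of outcomes to a distribution on $\Delta$. It is \emph{$c$-smoothed} if each of these distributions gives every set $A$ probability at most $\vol(A)/(c\vol(\Delta))$. We write $n=T/c$.

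At step $t$, nature draws $\ps_t\sim\cP(x_{1:t-1})$ and shows it to the forecaster. The forecaster, who knows $\cP$ and may use the whole past, reports $p_t\in\Delta$. The outcome $x_t$ is then drawn with mean $\ps_t$. The truthful forecaster $\At$ reports $p_t=\ps_t$. A forecaster is \emph{$\eps$-honest} if $|p_t-\ps_t|\le\eps$ always holds.

\paragraph{Calibration measures.} A calibration measure $\CM(x,p)$ is a nonnegative function of the outcomes and reports. Its expectation under prior $\cP$ and forecaster $\cA$ is $\err_\CM(\cP,\cA)$. The following definition adapts that of~\cite{HQYZ24,QZ25}. It records the completeness rate, which they only require to be $o(T)$, and includes the stronger soundness condition of~\cite{HHW25}.

\begin{definition}\label{def:complete}
A measure is \emph{$f$-complete} if (1) $\CM(x,x)=0$; (2) for i.i.d.\ outcomes with mean $\beta$, the constant report $\beta$ has expected error $O(f(T))$; and (3) $\CM(x,p)=O(f(T))$ whenever $\sum_{t:p_t=v}(x_t-v)=0$ for all $v$.

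It is \emph{sound} if (1) $\CM(x,p)=\Omega(T)$ whenever each $p_t$ is a vertex other than $x_t$; and (2) its expectation grows linearly in $T$ when the pairs $(x_t,p_t)$ are i.i.d.\ from any fixed distribution with $\Pr[\E[x\mid p]\ne p]>0$.
\end{definition}

\subsection{Decision-Theoretic Calibration}
A scoring rule assigns a loss $S(x,p)\in[-1,1]$ to outcome $x$ and report $p$. We extend it affinely in $x$. It is \emph{proper} if $S(p,p)\le S(p,q)$ for all $p,q\in\Delta$. The loss of an agent who best-responds to $p$ is such a rule. With $S$ ranging over proper rules, let
\[
\UCal(x,p)=\sup_{S,\ \beta\in\Delta}\sum_{t=1}^T\big[S(x_t,p_t)-S(x_t,\beta)\big],\qquad
\stepCE(x,p)=\sup_S\Big|\sum_{t=1}^T\big[S(x_t,p_t)-S(p_t,p_t)\big]\Big|.
\]
A measure is \emph{decision-theoretic} if $\CM\gtrsim\UCal$ pointwise. The second quantity is the proper calibration error of~\cite{OKK25}; it extends the binary step calibration error of~\cite{QZ25}.

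A \emph{profile} is a pair of functions $\phi:\Delta\to[0,2]$ and $g:\Delta\to B$ such that
\[
\phi(q)\ge\phi(p)+\ip{g(p)}{q-p}\qquad\text{for all }p,q\in\Delta.
\]
Thus $\phi$ is convex and $g$ selects a subgradient.

\begin{fact}\label{fact:profile}
For every proper $S$ and $\beta\in\Delta$, some profile satisfies $S(x,p)-S(x,\beta)=\ip{g(p)}{p-x}-\phi(p)$ for all $x,p$. Another profile satisfies $S(x,p)-S(p,p)=\ip{g(p)}{p-x}$.
\end{fact}
\begin{proof}
Let $u_p=S(\cdot,\beta)-S(\cdot,p)$ for the first claim and $u_p=1-S(\cdot,p)$ for the second. Set $\phi(p)=u_p(p)\in[0,2]$ and $g(p)=\nabla u_p$. Properness gives $\phi(q)\ge u_p(q)$. Since $u_p$ is affine and $|u_p|\le2$ on $2B$, we have $|g(p)|\le1$.
\end{proof}

\subsection{Truthfulness}
Let $\OPT_\CM(\cP)=\inf_\cA\err_\CM(\cP,\cA)$. A measure is \emph{$(\alpha,\beta)$-truthful} in the $c$-smoothed setting if
\[
\err_\CM(\cP,\At)\le\alpha\cdot\OPT_\CM(\cP)+\beta
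\]
for all $c$-smoothed $\cP$. It has an \emph{$\alpha$-$\beta$ truthfulness gap} if some $c$-smoothed $\cP$ has $\OPT_\CM(\cP)\le\alpha$ and $\err_\CM(\cP,\At)\ge\beta$.

\section{Technical Overview}
\subsection{Why the Truth Causes Regret}
\paragraph{Example 1: Convex position.} Suppose that the $\ps_t$ are distinct points of the unit sphere. The bet with payoff $\ip{\ps_t}{x-\ps_t}$ is fair under forecast $\ps_t$ and unfavorable under all the others. Consider the agent whose menu consists of abstaining and of exactly those bets that lost. This agent takes each bet once and suffers $\Omega(T)$ regret. So with three outcomes, no binary search is needed.

\paragraph{Example 2: A thin shell.} Now let the $\ps_t$ be uniform in the ball. Few of them are in convex position. Instead, let the agent abstain except in an outer shell of thickness $\delta$, across which its stake grows linearly from $0$ to a constant. The shell contains about $T\delta$ forecasts, and the agent expects to gain about $\delta$ on each.

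The stake at one forecast can be raised by $\eta$ without changing any other decision, provided that the forecast is alone in a box of radial width $\eta\delta$ and tangential width $\eta\sqrt\delta$. This is typical when $T\eta^d\delta^{(d+1)/2}\approx1$. Raising the stake on the losing rounds costs the agent about $\eta$ per round, which outweighs the gain once $\eta$ is a large multiple of $\delta$. We get $\delta\approx T^{-2/(3d+1)}$ and regret $T\delta^2=T^\theta$.

\subsection{Why No Agent Does Worse}
By Fact~\ref{fact:profile}, we must compare the noise $\sum_t\ip{g(\ps_t)}{\ps_t-x_t}$ with the expected gain $\Phi=\sum_t\phi(\ps_t)$, for all profiles at once. The difficulty is that $g$ can be discontinuous, and can vary at very different rates in different directions.

We replace the best response $g$ by a logit response at temperature $a$. This is a log-concave distribution over gradients, and its covariance defines an ellipsoid of forecasts on which $g$ is nearly constant. These ellipsoids give a partition of $\Delta$ that is adapted to the agent, although each cell is simple enough for a union bound. We then chain over the temperatures $2,1,\frac12,\dots$.

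The cost of each link is governed by three integrals of a smoothed version $F$ of $\phi$:
\[
\int\tr\nabla^2F,\qquad\int\det\nabla^2F,\qquad\int(\tr\nabla^2F)^{2/3}F^{-1/3}.
\]
The first two are bounded and the third is logarithmic. The third says that an agent who often changes its action must also expect to gain. It leads to a noise bound of $\widetilde O(n^\theta+n^{3\theta/4}\Phi^{1/4})$, and subtracting $\Phi$ leaves $\widetilde O(n^\theta)$.

\section{Non-truthfulness with Many Outcomes}
\begin{theorem}\label{thm:lower}
There are $c_0,\kappa>0$ such that the following hold for all $T$ and $c\le c_0$.
\begin{enumerate}[label=(\alph*)]
\item Some i.i.d.\ $c$-smoothed prior with mean $0$ has $\err_\UCal(\cP,\At)\gtrsim R(T,c)$.
\item Some such prior has $\err_\stepCE(\cP,\At)\gtrsim\min\{T,(T/\sqrt c)^{1-1/d}\}$.
\item If the $\ps_t$ are i.i.d.\ uniform on $B$, then every $\kappa T^{-4/(3K-2)}$-honest forecaster has expected U-Calibration error $\Omega(T^\theta)$.
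\end{enumerate}
\end{theorem}

\paragraph{Construction of the prior.} For $0<\delta\le1/4$ and real $0<N\le T$, let
\[
\rho(y)=|y|^2-1+3\delta,\qquad H=\{y:0<\rho(y)\le3\delta\}.
\]
The set $H$ is an outer shell of $B$ with $\vol(H)\asymp\delta$. Under the prior $\cP(\delta,N)$, each $\ps_t$ is independently uniform on $H$ with probability $N/T$, and uniform on $B\setminus H$ otherwise. This prior has mean $0$.

Set $c_0=\vol(\frac12B)/\vol(\Delta)$. Since $\frac12B\subseteq B\setminus H$, there is $\kappa_1\in(0,1]$ such that
\begin{equation}\label{eq:smooth}
\cP(\delta,N)\text{ is $c$-smoothed whenever }c\le c_0\text{ and }N\le\kappa_1\delta T/c.
\end{equation}

\begin{lemma}\label{lem:shell}
There are $\delta_0,\kappa_0,C_0>0$ with the following property. Suppose that $\delta\le\delta_0$, $0<\eta\le1$, $0\le\eps\le\min\{\delta/6,\eta\sqrt\delta\}$, and
\begin{equation}\label{eq:sparse}
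N\,(\eta+\eps/\delta)\,(\eta\sqrt\delta)^{d-1}\le\kappa_0.
\end{equation}
Then, on $\cP(\delta,N)$, the truthful forecaster has $\E[\stepCE]\gtrsim\eta N$. If also $\eta\ge C_0\delta$, every $\eps$-honest forecaster has $\E[\UCal]\gtrsim\eta N$.
\end{lemma}

\begin{proof}
Fix an $\eps$-honest forecaster. We have $|\rho(p_t)-\rho(\ps_t)|\le3\eps\le\delta/2$, and in particular $\rho(p_t)\le4\delta$. Say that $s\ne t$ \emph{blocks} $t$ if
\[
0\le\rho(p_s)-\rho(p_t)\le\eta\delta\quad\text{and}\quad|p_s-p_t|\le\eta\sqrt\delta.
\]
Let $J$ be the set of unblocked steps $t$ with $\rho(\ps_t)>\delta$ and $\ip{\ps_t}{x_t}\le0$.

\paragraph{The set $J$ is large.} The vertices sum to zero, so one of them has nonpositive inner product with $\ps_t$, and it occurs with probability at least $1/(2K)$. Hence the event that $\rho(\ps_t)>\delta$ and $\ip{\ps_t}{x_t}\le0$ has probability $\Omega(N/T)$.

Condition on a value of $(\ps_t,x_t)$ in this event. If $s$ blocks $t$, then $\rho(p_s)>\delta/2$, and therefore
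\[
\ps_s\in H,\qquad|\rho(\ps_s)-\rho(\ps_t)|\le\eta\delta+6\eps,\qquad|\ps_s-\ps_t|\le3\eta\sqrt\delta.
\]
In polar coordinates, this region is seen to have volume $O((\eta\delta+\eps)(\eta\sqrt\delta)^{d-1})$. The point $\ps_s$ is independent of $(\ps_t,x_t)$ and has density $O(N/(T\delta))$ on $H$. By \eqref{eq:sparse} and a union bound over $s$, step $t$ is blocked with probability $O(\kappa_0)$, which is at most $1/2$ for small $\kappa_0$. Thus $\E|J|\gtrsim N$.

\paragraph{Construction of the agent.} The function $\phi(y)=\max\{\rho(y),0\}^2/(2\delta)$ is convex and differentiable. Given the realized sequence, define the affine payoffs
\[
u_t(y)=\phi(p_t)+\ip{\nabla\phi(p_t)}{y-p_t}+\mathbf 1[t\in J]\cdot\frac\eta2\ip{p_t}{y-p_t}.
\]
We claim that $u_t(p_s)\le\phi(p_s)=u_s(p_s)$ for all $s\ne t$. For $t\notin J$ this is convexity.

For $t\in J$, let $b=\rho(p_s)-\rho(p_t)$ and $e=|p_s-p_t|^2$, so that $2\ip{p_t}{p_s-p_t}=b-e$. If $b<0$, the last term of $u_t(p_s)$ is negative and convexity again suffices. If $b\ge0$, then since $\rho(p_t)>\delta/2$,
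\[
\phi(p_s)-u_t(p_s)=\frac{b^2}{2\delta}+\frac{\rho(p_t)}{\delta}\,e-\frac\eta4(b-e)\ \ge\ \frac{b^2}{2\delta}+\frac e2-\frac{\eta b}4.
\]
When $b>\eta\delta$, the first term on the right exceeds $\eta b/4$. When $b\le\eta\delta$, we have $e>\eta^2\delta\ge\eta b$, because $s$ does not block $t$. This proves the claim.

Give the agent the menu $\{0,u_1,\dots,u_T\}$. For each $q\in\Delta$, choose a payoff $u^q$ in the menu with the largest value at $q$. By the claim and $\phi\ge0$, we may choose $u^{p_t}=u_t$. This is consistent: steps with equal reports block each other, so they have equal payoffs. All payoffs are $O(1)$ on $\Delta$, so $S(x,q)=-\kappa u^q(x)$ is a proper scoring rule for a small constant $\kappa$.

\paragraph{The regret of the agent.} For $\beta=\frac1T\sum_tx_t$ we have $\sum_tu^\beta(x_t)=Tu^\beta(\beta)\ge0$. For $t\in J$ and small $\delta_0$,
\[
\ip{p_t}{p_t-x_t}\ge1-3\delta-2d\eps\ge\tfrac12.
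\]
It follows that
\[
\frac{\UCal(x,p)}\kappa\ge-\sum_tu_t(x_t)\ge\frac\eta4|J|-\sum_t\big[\phi(p_t)+\ip{\nabla\phi(p_t)}{x_t-p_t}\big].
\]
By convexity, the expectation of the $t$-th bracket is at most $\E\phi(\ps_t)\le\frac92\delta N/T$. This gives $\E[\UCal]\gtrsim\eta N$ when $\eta\ge C_0\delta$ and $C_0$ is large. The same rule gives
\[
\frac{\stepCE(x,p)}\kappa\ge\frac\eta4|J|-\sum_t\ip{\nabla\phi(p_t)}{x_t-p_t},
\]
and the last sum has mean zero for the truthful forecaster.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\delta\le\min\{c,\delta_0\}$, take $N=\kappa_1n\delta\le T$. The prior is $c$-smoothed by \eqref{eq:smooth}. Take
\[
\eta=\min\Big\{1,\Big(\frac{\kappa_0}{2N\delta^{(d-1)/2}}\Big)^{1/d}\Big\}.
\]
Then \eqref{eq:sparse} and the bounds on $\eps$ in Lemma~\ref{lem:shell} hold for every $\eps\le\eta\delta/6$. Moreover,
\[
\eta N\asymp\min\big\{n\delta,\ (n\sqrt\delta)^{1-1/d}\big\},\qquad
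\eta/\delta\asymp\min\big\{1/\delta,\ (n\delta^{(3d+1)/2})^{-1/d}\big\}.
\]
Choosing $\delta\asymp c$ gives $\eta N\asymp\min\{T,(T/\sqrt c)^{1-1/d}\}$ and proves (b).

For (a), choose $\delta=\kappa_2\min\{c,n^{-2/(3d+1)}\}$, with $\kappa_2$ small enough that $\eta\ge C_0\delta$. If the minimum is $c$, then $\eta N$ is as in (b). Otherwise $\eta N\asymp n\delta^2\asymp n^\theta$. In both cases $\eta N\gtrsim R(T,c)$.

For (c), the uniform prior on $B$ equals $\cP(\delta,N)$ for every $\delta$, with $N=T\vol(H)/\vol(B)\asymp T\delta$. The same computation with $T$ in place of $n$ and $\delta=\kappa_2T^{-2/(3d+1)}$ gives regret $\Omega(T^\theta)$ for all $\eps\le\eta\delta/6\asymp T^{-4/(3d+1)}$.
\end{proof}

A different choice of parameters handles much larger misreports.

\begin{proposition}\label{prop:lie}
There is $\eps_0>0$ such that, whenever $T^{-1/d}\le\eps\le\eps_0$, some i.i.d.\ $c_0$-smoothed prior forces every $\eps$-honest forecaster to have expected U-Calibration error $\Omega(\eps^{-(K-5/2)})$.
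\end{proposition}
\begin{proof}
Take $\delta=6\eps$, $\eta=\sqrt\delta$ and $N=\min\{\kappa_0/2,\kappa_1\}\,\delta^{-(d-1)}$. Since $\delta^{-d}\le T$, we have $N\le\kappa_1\delta T$, so \eqref{eq:smooth} applies. Condition \eqref{eq:sparse} holds, and $\eta\ge C_0\delta$ for small $\eps_0$. Lemma~\ref{lem:shell} gives the bound $\eta N\asymp\eps^{-(d-3/2)}$.
\end{proof}

\section{The Regret of the Truthful Forecaster}
\subsection{A Matching Upper Bound}
\begin{theorem}\label{thm:upper}
For every $c\in(0,1]$ and every $c$-smoothed prior $\cP$,
\[
\err_\UCal(\cP,\At)\lesssim L^3R(T,c),\qquad
\err_\stepCE(\cP,\At)\lesssim L^2\min\{T,(T/\sqrt c)^{1-1/d}\}.
\]
\end{theorem}

Both errors are at most $2T$. We may therefore assume that $T$ is large and that $c\ge T^{-2}$, since both minima equal $T$ for smaller $c$.

Write $\xi_t=\ps_t-x_t$. Fix a $T^{-4}$-net $G\subset\Delta$ of size $T^{O(1)}$, and let $q_t$ be the point of $G$ nearest to $\ps_t$. For $A\subseteq\R^d$, let $N(A)=|\{t:q_t\in A\}|$ and let $A^+$ be the closed $T^{-4}$-neighborhood of $A\cap G$.

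The proof uses a probabilistic lemma and a deterministic one. We prove them after the theorem.

\begin{lemma}\label{lem:conc}
Fix $k=O(1)$. With probability at least $1-T^{-2}$, every Boolean combination $A$ of at most $k$ ellipsoids satisfies
\[
N(A)\lesssim n\vol(A^+)+L\qquad\text{and}\qquad\Big|\sum_{t:q_t\in A}\xi_t\Big|\lesssim\sqrt{L\,N(A)}.
\]
\end{lemma}

\begin{lemma}\label{lem:partition}
Let $(\phi,g)$ be a profile. For each temperature $a\in\{2,1,\frac12,\dots\}$ there is a finite partition of $\Delta$ into cells $A_i$. Each cell has an ellipsoid $E_i$ of volume $v_i$, a width $w_i>0$, a height $F_i>0$ and a vector $\hat g_i$, with the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item $A_i$ is the intersection of $\Delta$ with a Boolean combination of $O(1)$ ellipsoids, and $E_i$ contains the $\kappa a$-neighborhood of $A_i$.
\item If $a\le1$, then $A_i$ meets $O(1)$ cells of temperature $2a$, and their widths are $O(w_i)$.
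\item For every $p\in E_i\cap\Delta$, we have $|g(p)-\hat g_i|\lesssim w_i$ and $F_i\lesssim\phi(p)+a\log(4/a)$. If $\hat g_i\ne0$, then also $\phi(p)>a$.
\item The following sums over the cells are bounded:
\[
\sum_iw_i\lesssim a^{-(d-1)/2},\qquad\sum_iw_i^2v_i\lesssim a,\qquad\sum_iw_i^{4/3}F_i^{-1/3}v_i\lesssim a^{2/3}\log(4/a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on the event of Lemma~\ref{lem:conc}, with $k$ large enough to describe the intersection of two cells. Its complement contributes $O(1/T)$ to the expected errors.

Fix any profile and a final temperature $a_0\in[T^{-3},1]$ that is a power of two. Let
\[
\Phi=\sum_t\phi(\ps_t),\qquad W(a)=a^{-(d-1)/2},\qquad\mu=\min\big\{\sqrt{nT},\ n^{3/4}(\Phi+Ta_0)^{1/4}\big\}.
\]
We will show that
\begin{equation}\label{eq:main}
\Big|\sum_t\ip{g(\ps_t)}{\xi_t}\Big|\lesssim L^2\big(W(a_0)+\sqrt{a_0}\,\mu\big).
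\end{equation}
For $a\ge a_0$ and large $T$, (P1) gives $A_i^+\subseteq E_i$. In particular, $q_t\in A_i$ implies $\ps_t\in E_i$.

\paragraph{Total width at one temperature.} Fix $a\in[a_0,1]$. Let $I=\{t:\phi(\ps_t)>a\}$ if $a>a_0$, and let $I=[T]$ if $a=a_0$. In both cases $a|I|\le\Phi+Ta_0$. Put $N_i=|\{t\in I:q_t\in A_i\}|$. We claim that
\begin{equation}\label{eq:width}
\sum_iw_iN_i\lesssim L\big(W(a)+\sqrt a\,\mu\big).
\end{equation}
Lemma~\ref{lem:conc} gives $N_i\lesssim nv_i+L$. By (P4), the cells with $nv_i\le L$ contribute $O(LW(a))$.

Let $\sum'$ range over the other cells, which have $N_i\lesssim nv_i$. By Cauchy--Schwarz and (P4),
\[
\sum\nolimits'w_iN_i\le\Big(\sum\nolimits'N_i\Big)^{1/2}\Big(\sum\nolimits'w_i^2N_i\Big)^{1/2}\lesssim\sqrt{Tna}.
\]
By (P3), $\sum_iF_iN_i\lesssim\Phi+La|I|\lesssim L(\Phi+Ta_0)$. H\"older's inequality and (P4) then give
\[
\sum\nolimits'w_iN_i\le\Big(\sum\nolimits'F_iN_i\Big)^{1/4}\Big(\sum\nolimits'w_i^{4/3}F_i^{-1/3}N_i\Big)^{3/4}\lesssim L\,(\Phi+Ta_0)^{1/4}\,n^{3/4}\sqrt a.
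\]
The two estimates prove \eqref{eq:width}.

\paragraph{Chaining over temperatures.} Let $g_a:\Delta\to\R^d$ equal $\hat g_i$ on the cell $A_i$ of temperature $a$. Since $\phi\le2$, (P3) gives $g_2=0$. Hence
\[
g(\ps_t)=\big[g(\ps_t)-g_{a_0}(q_t)\big]+\sum_{a\in\{a_0,2a_0,\dots,1\}}\big[g_a(q_t)-g_{2a}(q_t)\big].
\]
By (P3), $|\xi_t|\le4d$, and \eqref{eq:width} at $a_0$, the first bracket contributes $O(L(W(a_0)+\sqrt{a_0}\mu))$ to the left side of \eqref{eq:main}.

Now fix $a$. The function $g_a-g_{2a}$ is constant on each nonempty intersection $A_i\cap A'_j$ of cells of temperatures $a$ and $2a$. Comparing both values with $g$ at a point of the intersection, (P2) and (P3) show that this constant has norm $O(w_i)$. If it is nonzero, then by (P3) every $t$ with $q_t\in A_i\cap A'_j$ has $\phi(\ps_t)>a$, so $N(A_i\cap A'_j)\le N_i$.

Each $i$ occurs in $O(1)$ such intersections. Lemma~\ref{lem:conc}, Cauchy--Schwarz, (P4) and \eqref{eq:width} therefore give
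\[
\Big|\sum_t\ip{g_a(q_t)-g_{2a}(q_t)}{\xi_t}\Big|\lesssim\sqrt L\sum_iw_i\sqrt{N_i}\lesssim L\sqrt{W(a)\big(W(a)+\sqrt a\,\mu\big)}.
\]
Because $d\ge2$, both $W(a)$ and $W(a)\sqrt a$ are nonincreasing in $a$. The right side is thus $O(L(W(a_0)+\sqrt{a_0}\mu))$. Summing over the $O(L)$ temperatures proves \eqref{eq:main}.

\paragraph{Choosing the final temperature.} First take $a_0\asymp(nT)^{-1/d}$ and use $\mu\le\sqrt{nT}$. The right side of \eqref{eq:main} becomes $O(L^2(T/\sqrt c)^{1-1/d})$. By Fact~\ref{fact:profile} and $\Phi\ge0$, this bounds both $\stepCE$ and $\UCal$.

Next take $a_0\asymp n^{-6/(3d+1)}$. Both choices lie in $[T^{-3},1]$, since $n\le T^3$. Now
\[
W(a_0)\asymp n^\theta,\qquad\sqrt{a_0}\,n^{3/4}\asymp n^{3\theta/4},\qquad Ta_0\lesssim n^\theta.
\]
By \eqref{eq:main} and Young's inequality,
\[
\sum_t\ip{g(\ps_t)}{\xi_t}-\Phi\le CL^2\big(n^\theta+n^{3\theta/4}\Phi^{1/4}\big)-\Phi\lesssim L^{8/3}n^\theta.
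\]
This holds for every profile, so Fact~\ref{fact:profile} gives $\UCal\lesssim L^3(T/c)^\theta$.
\end{proof}

\subsection{Remaining Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Both inequalities depend only on $A\cap G$. Ellipsoids have VC dimension $O(d^2)$, so by the Sauer--Shelah lemma there are $T^{O(1)}$ such traces. Fix one.

Given the past, $q_t\in A$ has probability $O(\vol(A^+)/c)$. So $N(A)$ is dominated by a binomial variable with mean $O(n\vol(A^+))$, and the Chernoff bound gives the first inequality.

The event $q_t\in A$ is determined before $x_t$ is drawn. Hence, for each $m\le T$, the sum of $\xi_t$ over the first $m$ visits to $A$ (or over all visits, if there are fewer) is a martingale with $m$ bounded increments. By Azuma's inequality in each coordinate, its norm is $O(\sqrt{Lm})$.

The failure probabilities can be made any fixed power of $1/T$. A union bound over traces and $m$ finishes the proof.
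\end{proof}

For Lemma~\ref{lem:partition} we need three standard properties of log-concave densities, which we prove for completeness. The only outside input is Borell's inequality~\cite[Theorem 2.4.6]{BGVV14}: every real random variable $Z$ with a log-concave density satisfies $(\E|Z|^k)^{1/k}\le Ck\,\E|Z|$ for all $k\ge1$. For matrices, $\asymp$ refers to the semidefinite order.

\begin{lemma}\label{lem:lc}
There is a constant $r>0$ with the following property. Let $\pi$ be a log-concave density supported on $B$, and continuous and positive there, with mean $m$ and covariance $\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item If $\pi(z)\ge e^{-1}\max\pi$, then $\ip u{z-m}^2\lesssim u^\top\Sigma u$ for all $u$.
\item The density proportional to $\pi^2$ has covariance $\asymp\Sigma$.
\item If $u^\top\Sigma u\le r^2$, the density proportional to $e^{\ip uv}\pi(v)$ has covariance $\asymp\Sigma$.
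\end{enumerate}
\end{lemma}
\begin{proof}
Let $X\sim\pi$, $z\in B$ and $Y=(X+z)/2$. By log-concavity, the density of $Y$ at $y$ is
\begin{equation}\label{eq:mid}
2^d\pi(2y-z)\le2^d\pi(y)^2/\pi(z).
\end{equation}

(i) Here \eqref{eq:mid} is at most $2^de\,\pi(y)$. Since $\E Y-m=(z-m)/2$,
\[
\tfrac14\ip u{z-m}^2\le\E\ip u{Y-m}^2\le2^de\,u^\top\Sigma u.
\]

(ii) Let $z$ be a mode and $\tilde\pi=\pi^2/\int\pi^2$. Integrating \eqref{eq:mid} gives $\int\pi^2\ge2^{-d}\pi(z)$, so $\tilde\pi\le2^d\pi$. Also $\int\pi^2\le\pi(z)$, so the density of $Y$ is at most $2^d\tilde\pi$. A pointwise bound $\pi_1\le C\pi_2$ between densities implies the same bound between their covariances. Since $Y$ has covariance $\Sigma/4$, the claim follows.

(iii) Let $U=\ip u{X-m}$. Then $\E e^U\ge1$, and Borell's inequality gives $\E e^{2|U|}\le2$ when $r$ is small. Write $\tilde\E$ for expectation under the tilted density, and let $Z=\ip{u'}X-b$ for any $u'\ne0$ and $b\in\R$. By Cauchy--Schwarz and Borell's inequality,
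\[
\tilde\E Z^2\le\E[Z^2e^U]\le\sqrt{2\,\E Z^4}\lesssim\E Z^2,\qquad
\E Z^2\lesssim(\E|Z|)^2\le\E[Z^2e^U]\,\E e^{-U}\le4\,\tilde\E Z^2.
\]
Minimizing over $b$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Let $\phi^*(v)=\sup_{q\in\Delta}[\ip qv-\phi(q)]$. This function is convex and $2d$-Lipschitz, and $\phi^*(0)\le0$. For $p\in\Delta$,
\begin{equation}\label{eq:fenchel}
\ip pv-\phi^*(v)\le\phi(p),\quad\text{with equality at }v=g(p).
\end{equation}

\paragraph{The logit response.} For $y\in\R^d$, let $\pi_{y,a}$ be the density on $B$ proportional to
\[
\exp\big((\ip yv-\phi^*(v))/a\big).
\]
Write $m_a(y)$ and $\Sigma_a(y)$ for its mean and covariance, and define
\[
w_a(y)=\sqrt{\tr\Sigma_a(y)},\qquad\|h\|_{y,a}=\frac{\sqrt{h^\top\Sigma_a(y)h}}a,\qquad E_a(y,s)=\{y+h:\|h\|_{y,a}\le s\}.
\]
Moving $y$ by $h$ tilts the density by $e^{\ip hv/a}$, and halving $a$ squares it. Lemma~\ref{lem:lc} therefore gives
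\begin{equation}\label{eq:stable}
\Sigma_a(y')\asymp\Sigma_a(y)\ \text{ for }y'\in E_a(y,r),\qquad\text{and}\qquad\Sigma_{a/2}(y)\asymp\Sigma_a(y).
\end{equation}

Since $\Sigma_a\preceq I$, the ellipsoid $E_a(y,s)$ contains the ball of radius $sa$ around $y$. For $y\in\Delta$, the function $\log\pi_{y,a}$ is $O(1/a)$-Lipschitz on $B$, so the hypothesis of Lemma~\ref{lem:lc}(i) holds throughout some ball of radius $\Omega(a)$. Hence $\Sigma_a(y)\gtrsim a^2I$. It follows that all $E_a(y,r)$ with $y\in\Delta$ lie in an axis-parallel cube $Q$ that depends only on $K$.

\paragraph{Three integrals.} Define
\[
F(y)=a\log\Big(Ca^{-d}\int_B\exp\big((\ip yv-\phi^*(v))/a\big)\,dv\Big).
\]
Then $\nabla F=m_a\in B$ and $\nabla^2F=\Sigma_a/a\succ0$. For $y\in Q$, the integrand is $\Omega(1)$ on $\{|v|\le a/2\}$, because $\phi^*(0)\le0$. We choose $C$ so that $F\ge a$ on $Q$. By \eqref{eq:fenchel},
\begin{equation}\label{eq:Fup}
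F(p)\le\phi(p)+O(a\log(4/a))\qquad\text{for }p\in\Delta.
\end{equation}
As $F$ is $1$-Lipschitz, $F=O(1)$ on $Q$. We claim that
\begin{equation}\label{eq:ints}
\int_Q\det\nabla^2F\lesssim1,\qquad\int_Q\tr\nabla^2F\lesssim1,\qquad\int_Q(\tr\nabla^2F)^{2/3}F^{-1/3}\lesssim\log(4/a).
\end{equation}
The first integral is at most $\vol(B)$, because $\nabla F$ is injective with values in $B$.

For the others, let $\psi$ be the restriction of $F$ to an axis-parallel segment in $Q$. It is convex, with $|\psi'|\le1$ and $a\le\psi\le O(1)$. Thus $\int\psi''\le2$, which gives the second bound by Fubini's theorem. With $\sigma=|\psi'|+a\le3$,
\[
(\psi'')^{2/3}\psi^{-1/3}=\Big(\frac{\psi''}\sigma\Big)^{2/3}\Big(\frac{\sigma^2}\psi\Big)^{1/3}\le\frac{\psi''}{|\psi'|+a}+\frac{3|\psi'|}\psi+3.
\]
The first term integrates to at most $\int_{-1}^1du/(|u|+a)=O(\log(4/a))$. The second also integrates to $O(\log(4/a))$, since $\log\psi$ has at most two monotone pieces. The third bound in \eqref{eq:ints} now follows from Fubini's theorem and $(\sum_j\partial_{jj}F)^{2/3}\le\sum_j(\partial_{jj}F)^{2/3}$.

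\paragraph{The cells.} Fix a small constant $s\le\min\{1,r/6\}$. Choose a maximal family of points $z_i\in\Delta$ whose \emph{cores} $E_a(z_i,s^2)$ are pairwise disjoint. It is finite, since the cores lie in $Q$ and contain balls of radius $s^2a$.

For any $y\in\Delta$, the ellipsoid $E_a(y,s^2)$ meets some core, say that of $z_i$. Applying \eqref{eq:stable} at a common point shows that the norms at $y$ and $z_i$ are comparable. So $\|y-z_i\|_{z_i,a}\le Cs^2\le s$ for small $s$. The ellipsoids $E_a(z_i,s)$ thus cover $\Delta$. Set
\[
A_i=\big(\Delta\cap E_a(z_i,s)\big)\setminus\bigcup_{j<i}E_a(z_j,s),\qquad E_i=E_a(z_i,2s),\qquad w_i=w_a(z_i),\qquad F_i=F(z_i).
\]
The ellipsoid $E_i$ contains the $sa$-neighborhood of $A_i$.

Suppose that a covering ellipsoid of temperature $a$ or $2a$ meets $E_a(z_i,s)$. By \eqref{eq:stable}, its covariance is comparable to $\Sigma_a(z_i)$. So its width is $\asymp w_i$, and its core has volume $\asymp v_i$ and lies in $E_a(z_i,C)$. Cores of one temperature are disjoint, so there are $O(1)$ such ellipsoids. This proves (P1) and (P2).

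\paragraph{Proof of (P3).} Let $\hat g_i=0$ if $\phi(p')\le a$ for some $p'\in E_i\cap\Delta$, and let $\hat g_i=m_a(z_i)$ otherwise. The last assertion of (P3) is immediate.

The derivative of $m_a$ at $y$ in direction $h$ has norm $|\Sigma_a(y)h|/a\le w_a(y)\|h\|_{y,a}$. By \eqref{eq:stable}, $m_a$ varies by $O(w_i)$ on $E_i$. For $p\in E_i\cap\Delta$, \eqref{eq:fenchel} says that $g(p)$ is a mode of $\pi_{p,a}$, so Lemma~\ref{lem:lc}(i) gives $|g(p)-m_a(p)|\lesssim w_i$.

If $p'\in E_i\cap\Delta$ has $\phi(p')\le a$, then \eqref{eq:fenchel} and $\phi^*(0)\le0$ give $\pi_{p',a}(0)\ge e^{-1}\max\pi_{p',a}$, and so $|m_a(p')|\lesssim w_i$. With either definition of $\hat g_i$, we get $|g(p)-\hat g_i|\lesssim w_i$.

For $y,y'\in E_i$, the point $2y-y'$ lies in $E_a(z_i,r)\subseteq Q$. Taylor's theorem and \eqref{eq:stable} give
\[
F(y')+F(2y-y')\le2F(y)+O(a).
\]
Since $F\ge a$ on $Q$, this implies $F(y')\lesssim F(y)$. Hence $F\asymp F_i$ on $E_i$, and \eqref{eq:Fup} gives the bound on $F_i$.

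\paragraph{Proof of (P4).} We have $v_i\asymp a^d/\sqrt{\det\Sigma_a(z_i)}$. On the $i$-th core, which has volume $\asymp v_i$,
\[
\det\nabla^2F\asymp a^d/v_i^2,\qquad\tr\nabla^2F\asymp w_i^2/a,\qquad F\asymp F_i.
\]
Restricting \eqref{eq:ints} to the disjoint cores gives $\sum_i1/v_i\lesssim a^{-d}$ and the last two bounds of (P4). Finally,
\[
\sum_iw_i\le\Big(\sum_iw_i^2v_i\Big)^{1/2}\Big(\sum_i1/v_i\Big)^{1/2}\lesssim a^{-(d-1)/2}.\qedhere
\]
\end{proof}

\subsection{The Best Possible Truthfulness}\label{sec:measure}
The smooth calibration error is $\smCE(x,p)=\sup_h\sum_t\ip{h(p_t)}{x_t-p_t}$, where $h$ ranges over $1$-Lipschitz maps $\Delta\to B$. Adding $\UCal$ to the construction of~\cite{GHHUW26}, we define
\[
\CM_f(x,p)=\UCal(x,p)+\max\big\{\smCE(x,p)-T^{1-1/(K+2)},\,0\big\}+\frac{f(T)}T\sum_{t=1}^T|x_t-p_t|^2.
\]
This measure does not depend on $c$.

\begin{theorem}\label{thm:measure}
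Let $\sqrt T\le f(T)=o(T)$.
\begin{enumerate}[label=(\alph*)]
\item For $c\le c_0$, every $f$-complete decision-theoretic measure has an $O(f(T))$-$\Omega(R(T,c))$ truthfulness gap on an i.i.d.\ $c$-smoothed prior.
\item $\CM_f$ is sound, $f$-complete and decision-theoretic. It is $(1,O(L^3R(T,c)))$-truthful for every $c$. For fixed $c$, it is $(1+O_c(L^3T^\theta/f(T)),\,0)$-truthful.
\end{enumerate}
In particular, for fixed $c\le c_0$, a sound, $\sqrt T$-complete, decision-theoretic and $(O(1),\mathrm{polylog}\,T)$-truthful measure exists for $K=3$ and for no $K\ge4$.
\end{theorem}

For $K=2$, such a measure is given by~\cite{QZ25}.

\begin{proof}
(a) Under the prior of Theorem~\ref{thm:lower}(a), the outcomes are i.i.d.\ with mean $0$. By completeness, always reporting $0$ has error $O(f(T))$. The truthful forecaster has error $\Omega(R(T,c))$, because $\CM\gtrsim\UCal$.

(b) The measure is decision-theoretic because $\CM_f\ge\UCal$.

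\paragraph{Completeness.} The third term of $\CM_f$ is always $O(f(T))$, and it vanishes when $p=x$. By Fact~\ref{fact:profile}, each of the first two terms is at most $\sum_v|\sum_{t:p_t=v}(x_t-v)|$. This sum is zero in cases (1) and (3) of Definition~\ref{def:complete}, and has expectation $O(\sqrt T)$ in case (2).

\paragraph{Soundness.} It suffices to show that $\smCE$ is linear in $T$. If each $p_t$ is a wrong vertex, take $h(p)=-p/(2d)$. For a fixed miscalibrated distribution, some Lipschitz $h$ has $\E\ip{h(p)}{x-p}>0$, since Lipschitz maps are dense in $L^1$.

\paragraph{Truthfulness.} Let $V=\frac{f(T)}T\,\E\sum_t|x_t-\ps_t|^2$. The conditional mean minimizes squared loss, so $\OPT_{\CM_f}(\cP)\ge V$.

Partition $\Delta$ by a grid of side $\ell=T^{-1/(K+1)}$. As in Lemma~\ref{lem:conc}, with probability $1-T^{-2}$, the sum of $\xi_t$ over each grid cell visited $m$ times has norm $O(\sqrt{Lm})$. On this event, for large $T$,
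\[
\smCE(x,\ps)\lesssim\ell T+\sqrt{L\ell^{-d}T}=o\big(T^{1-1/(K+2)}\big),
\]
so the second term of $\CM_f$ vanishes. Theorem~\ref{thm:upper} now bounds the truthful forecaster's error by $V+O(L^3R(T,c))$.

For fixed $c$, each $\ps_t$ is at distance $\Omega_c(1)$ from all vertices with probability at least $1/2$. Hence $V=\Omega_c(f(T))$, which gives the multiplicative bound.

The last assertion follows because $\theta=3/7$ for $K=3$, and $\theta\ge3/5$ for $K\ge4$.
\end{proof}

\section{Constant Regret by Hedging}
The forecaster below shrinks each true probability toward its conditional mean and then rounds it to a net. Shrinking gives every agent an expected gain proportional to its stake. Rounding leaves finitely many sources of noise for this gain to absorb.

\begin{theorem}\label{thm:hedge}
For every $c$-smoothed prior and $\eps\in(0,1]$, some $\eps$-honest forecaster has expected U-Calibration error $O((c\eps)^{-K})$, uniformly in $T$.
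\end{theorem}

\begin{proof}
Given the past, $\ps_t$ falls in any slab of width $\ell$ with probability $O(\ell/c)$. So there is $r\asymp c$, with $r\le1$, such that $\E[\,|\ip u{\ps_t}-b|\mid x_{1:t-1}]\ge4r$ for all unit vectors $u$ and all $b\in\R$.

\paragraph{The forecaster.} Let $\lambda=\eps/(8d)$ and $\gamma=\lambda r/2$. Fix a $\gamma$-net $G\subset\Delta$ of size $O(\gamma^{-d})$. With $m_t=\E[\ps_t\mid x_{1:t-1}]$, report the point $p_t\in G$ nearest to
\[
(1-\lambda)\ps_t+\lambda m_t.
\]
Then $|p_t-\ps_t|\le4d\lambda+\gamma\le\eps$.

Fix $S$ and $\beta$, take the first profile from Fact~\ref{fact:profile}, and write $u_v(y)=\phi(v)+\ip{g(v)}{y-v}$. The regret is $-\sum_tu_{p_t}(x_t)$, and $|u_v|\le2$ on $\Delta$.

\paragraph{Gain is proportional to stake.} Condition on the past and drop the index $t$. Let $Z$ be the set of all $\E[\omega p]$, where $\omega$ is a random variable in $[0,2]$ with mean $1$. This is a zonoid trimmed region~\cite{KM97}; here it is a convex polytope in $\Delta$, as $p$ takes finitely many values.

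For a unit vector $u$, let $b$ be a median of $\ip u\ps$ and take $\omega=2\cdot\mathbf 1[\ip u\ps>b]$. Then
\[
\ip u{\E[\omega p]-m}\ge(1-\lambda)\,\E|\ip u\ps-b|-\gamma\ge r.
\]
Hence $m+rB\subseteq Z$. By Jensen's inequality and $\phi\ge0$, we have $\phi\le2\E\phi(p)$ on $Z$. Since $u_v\le\phi$, maximizing $u_v$ over $m+rB$ gives
\[
u_v(m)+r|g(v)|\le2\E\phi(p)\qquad\text{for every }v\in G.
\]
As $u_p$ is affine, the definition of $p$ gives $(1-\lambda)u_p(\ps)+\lambda u_p(m)\ge\phi(p)-\gamma|g(p)|$. Combining the last two inequalities and taking expectations,
\[
(1-\lambda)\,\E u_p(x)\ge(1-2\lambda)\,\E\phi(p)+\frac{\lambda r}2\,\E|g(p)|.
\]
Also $|u_p(x)|\le\phi(p)+4d|g(p)|$. With $\zeta=\lambda r/(8d)\asymp c\eps$, we conclude that
\begin{equation}\label{eq:drift}
\E u_p(x)\ge\zeta\,\E|u_p(x)|
\end{equation}
for every history and every profile.

\paragraph{The gain absorbs the noise.} For $v\in G$ and an outcome $y$, let
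\[
X_{v,y}=\sum_t\mathbf 1[p_t=v,\ x_t=y],\qquad Y_{v,y}=\sum_t\Pr[p_t=v,\ x_t=y\mid x_{1:t-1}].
\]
Summing \eqref{eq:drift} over $t$ gives $\sum_{v,y}Y_{v,y}u_v(y)\ge\zeta\sum_{v,y}Y_{v,y}|u_v(y)|$. The regret therefore satisfies
\[
-\sum_{v,y}X_{v,y}u_v(y)\le2\sum_{v,y}\max\big\{|X_{v,y}-Y_{v,y}|-\zeta Y_{v,y},\,0\big\}.
\]
The right side does not depend on $S$ or $\beta$, so it bounds $\UCal$.

Since $e^{\pm\zeta}-1\mp\zeta\le\zeta^2$, each of $\exp(\pm\zeta(X_{v,y}-Y_{v,y})-\zeta^2Y_{v,y})$ is the final value of a supermartingale started at $1$. Using $\max\{z,0\}\le e^{\zeta z}/\zeta$, each summand has expectation at most $2/\zeta$. Hence
\[
\E[\UCal]\le4K|G|/\zeta\lesssim(c\eps)^{-K}.\qedhere
\]
\end{proof}

\end{document}
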